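\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{\textbf{Smoothed Analysis of Bracketing Numbers\\ and the VC Dimension of Large-Margin Classification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bracketing numbers of a class of bounded VC dimension can grow arbitrarily fast. We show that Gaussian perturbation removes this pathology at no cost in the ambient dimension. At any fixed noise level, the smoothing of a class on $\R^n$ with VC dimension $d$ has $\xi$-bracketing number $(2d/\xi)^{O(d^3)}$, whatever the value of $n$. The reason is that the small sets of a VC class all stay small under a random shift of the data distribution, even when the shifted distribution is nearly singular to the original.

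Our main application is to margins. Every total class that extends the halfspaces of margin $\gamma$ in $\R^n$ has VC dimension $\Omega((n/\ln n)^{1/3})$ for each fixed $\gamma<1$, and $\Omega(\sqrt{n/\ln n})$ for each fixed $\gamma<1/3$. This answers in the negative the question of \citet{AHHM} whether the bound can depend on the margin alone. We also obtain dimension-free guarantees for online and differentially private learning under an unknown random shift.
\end{abstract}

\section{Introduction}

A cover approximates each hypothesis of a class on average, while a bracketing traps it pointwise between two nearby functions. \citet{HRS20} used brackets to bound regret against smoothed adversaries, and this led them to compare three measures of complexity: VC dimension, bracketing number and sign rank. Small sign rank gives polynomial bracketing numbers. Small VC dimension gives only finite ones \citep{AN10,AN12}, with no bound on their growth \citep{AHW,vH13}. Later regret bounds avoided brackets by a coupling argument \citep{HRS21}, but the gap between the measures remained.

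We apply smoothed analysis \citep{ST04} to the gap itself, and ask whether a VC class can still have large bracketing numbers after its inputs are perturbed. In low dimension a perturbed point has a moderate density relative to a fixed measure, and the answer is easily no. In $\R^n$ that density is exponential in $n$, so arguments based on it give nothing uniform in the dimension. We show that the dimension is irrelevant.

This settles a question about margins. Halfspaces of margin $\gamma$ can be learned from a number of examples that depends on $\gamma$ and not on $n$. They form a \emph{partial} class, since points close to the hyperplane have no label. \citet{AHHM} asked whether the missing labels can be filled in so that the resulting total class has VC dimension independent of $n$. If so, margin bounds would be a special case of VC theory. Topological arguments show that every such completion has large sign rank \citep{HHM,FHV} and unbounded Littlestone dimension \citep{BHHLT}. Neither statement bounds the VC dimension from below, and to our knowledge no lower bound growing with $n$ was known. We prove a polynomial one.

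\paragraph{Our Model.}
Let $P$ be an arbitrary reference distribution on $\R^n$. Nature perturbs it in two ways. It draws one shift $\theta\sim N(0,r^2I)$ that affects all the data, as a calibration error would, and it adds independent $N(0,s^2I)$ noise to each point. The data then follow $\D_\theta=P*N(\theta,s^2I)$. Before the shift is drawn, all that is known about them is the average $\mu=\E_\theta\D_\theta$. Our bounds depend on $r$ and $s$ only through
\[
\lambda=1+r^2/s^2 .
\]

A set of tiny $\mu$-measure can hold most of $\D_\theta$. For example, when $P$ is a point mass at the origin and $r=4s$, a ball around $\theta$ does so with $\mu$-measure $e^{-\Omega(n)}$. A class that contains such a set for most shifts can therefore detect the shift. The class of all balls does this, and it has VC dimension $n+1$. A partition of space into tiny cells has VC dimension at most one, but it fails, because the noise scatters $\D_\theta$ over many cells. We show that every class of VC dimension well below $\sqrt n$ fails in this example, however its sets overlap.

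\paragraph{Our Results and Contributions.}
\begin{itemize}
\item Our central result is that \emph{small sets stay small}. If a class has VC dimension $v$ and all its sets have $\mu$-measure at most $\exp(-\tilde\Theta(v^2\lambda))$, then for most shifts they all have small $\D_\theta$-measure (Theorem~\ref{thm:small}). It follows that for every class of VC dimension $d$, the smoothed hypotheses $\theta\mapsto\D_\theta(h)$ have $\xi$-bracketing number $(2d\lambda/\xi)^{O(d^3\lambda)}$ (Theorem~\ref{thm:bracket}). Neither bound depends on $n$ or $P$.

The new step in the proof is a compression lemma. It discards almost all sets of a large VC class while nearly preserving the expected mass of the heaviest set.

\item Every total class that extends the halfspaces of margin $\gamma$ has VC dimension $\Omega((n/\ln n)^{1/3})$ for fixed $\gamma<1$, and $\Omega(\sqrt{n/\ln n})$ for fixed $\gamma<1/3$ (Theorem~\ref{thm:margin}). This holds already on the Boolean cube. Halfspaces through the origin give the upper bound $n$, so the answer is $n^{\Theta(1)}$; we do not determine the exponent. If the class need only achieve a fixed error on each distribution, the answer on the cube is $\Theta(\ln n)$ (Corollary~\ref{cor:approx}).

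\item Suppose that an adaptive adversary is $\sigma$-smooth relative to $\D_\theta$, and that the learner knows $\mu$ but not $\theta$. We obtain regret $O\big(\sqrt{Td^3\lambda\ln(2d\lambda T/\sigma)}\big)$, and a corresponding sample bound for learning with pure differential privacy (Section~\ref{sec:learning}). Smoothness relative to any fixed measure can force $\ln(1/\sigma)=\Omega(n)$ in this model.
\end{itemize}

\paragraph{Other Related Works.}
Perturbing the parameters of a distribution once, for all examples, follows \citet{KST}. Our proof uses chaining \citep{Dud78}, the covering bound of \citet{Hau95}, and the small-set expansion that comes from hypercontractivity \citep{Nel73,KKL}. Appendix~\ref{app:related} gives further comparisons.

\section{Preliminaries}

\textbf{Random Shifts.}~
Throughout, $P$ is a Borel probability measure on $\R^n$, $r,s>0$, and $\theta\sim N(0,r^2I)$. We write
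\[
\D_\theta=P*N(\theta,s^2I),\qquad \mu=P*N(0,(r^2+s^2)I),\qquad \lambda=1+r^2/s^2 .
\]
All sets are Borel, and $\E_\theta\D_\theta(A)=\mu(A)$. We identify a hypothesis $h$ taking values in $\{+1,-1\}$ with the set $\{h=+1\}$, so $h\sd h'$ is the set where two hypotheses disagree.

On the cube $\{\pm1\}^n$, we write $\U$ for the uniform distribution and $\dist$ for Hamming distance. We let $N_{p,w}$ be the law of the string obtained from $w$ by flipping each coordinate independently with probability $p$.

\paragraph{Margins.}
A unit vector $w$ labels a point $x$ of the unit ball by $\sign\langle w,x\rangle$ if $|\langle w,x\rangle|\ge\gamma$, and leaves it unlabeled otherwise. Following \citet{AHHM}, a total class \emph{disambiguates} these partial hypotheses if it realizes every finite labeled sample that one of them realizes. Restricting $w$ and $x$ to the cube scaled by $1/\sqrt n$ gives the following weaker requirement, which is the only one we use.

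\begin{definition}[Disambiguation on the Cube]\label{def:disamb}
A class $\cH$ on $\{\pm1\}^n$ is a \emph{$\gamma$-disambiguation} if for every $w\in\{\pm1\}^n$ it contains a hypothesis $h_w$ such that $h_w(x)=\sign\langle w,x\rangle$ whenever $|\langle w,x\rangle|\ge\gamma n$.
\end{definition}

\paragraph{Online Learning and Differential Privacy.}
A distribution over labeled examples is \emph{$\sigma$-smooth relative to $\nu$} if its marginal on instances has density at most $1/\sigma$ with respect to $\nu$. In each of $T$ rounds, an adaptive adversary uses the history to choose such a distribution, the learner chooses a hypothesis, and an example is drawn and revealed. Regret is the learner's number of mistakes minus that of the best hypothesis in $\cH$. An algorithm is \emph{$\epsilon$-differentially private} if replacing one example changes the probability of any set of outputs by a factor of at most $e^\epsilon$.

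\paragraph{Additional Definitions.}
A subclass $\G'\subseteq\G$ is an \emph{$\eta$-cover} under $\nu$ if every $A\in\G$ has some $A'\in\G'$ with $\nu(A\sd A')\le\eta$. A pair of real functions $f_1\le f_2$ is a \emph{$\xi$-bracket} under $\nu$ if $\E_\nu[f_2-f_1]\le\xi$. The bracketing number $\mathcal N_{[\,]}(\mathcal F,\nu,\xi)$ is the least number of $\xi$-brackets such that each $f\in\mathcal F$ lies pointwise between the two functions of one of them.

The letters $d$ and $v$ denote positive integers that bound VC dimensions. If $\cH$ has VC dimension at most $d$, then $\{h\sd h':h,h'\in\cH\}$ has VC dimension at most $10d$. Indeed, by the Sauer--Shelah lemma it has at most $(10e)^{2d}<2^{10d}$ traces on any $10d$ points. We rely on two classical results.

\begin{fact}[\citealp{Hau95}]\label{fact:haussler}
A class of VC dimension at most $v$ has, under every probability measure and for every $\eta\in(0,1]$, an $\eta$-cover of size at most $(41/\eta)^v$.
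\end{fact}

\begin{fact}[Hypercontractivity, \citealp{Nel73}]\label{fact:nelson}
Let $X\sim N(0,aI)$ and $Y\sim N(0,a'I)$ be independent vectors in $\R^n$, with $a,a'>0$. If $1<p\le q<\infty$ and $(q-1)\frac{a}{a+a'}\le p-1$, then every bounded measurable $F$ satisfies
\[
\big\|\E[F(X+Y)\mid X]\big\|_q\le\|F(X+Y)\|_p .
\]
\end{fact}

\section{Bracketing Bounds for Short and Long Shifts}\label{sec:main}

In this section we bound
\[
W(\G)=\E_\theta\Big[\sup_{A\in\G}\D_\theta(A)\Big]
\]
for classes $\G$ of small sets, and then turn the bound into brackets. The union bound gives $W(\G)\le\sum_{A\in\G}\mu(A)$, which is useful only if $\G$ has few members. We show that a VC class can be replaced by a subclass whose size does not depend on $n$, at little cost in $W$. The proofs for this section are in Appendix~\ref{app:main}.

\subsection{Small Sets and the Connection to Hypercontractivity}

\paragraph{Short Shifts.}
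Suppose first that the variance of the shift is at most $s^2/(4v)$. Hypercontractivity then controls the moment of order $4v$ of the shifted measure of any set. This is enough to pay for a union bound over a cover at every scale. Chaining shows that sets which are close before the shift remain close after it.

\begin{lemma}[Short Shifts]\label{lem:short}
Let $\G$ be a finite class of VC dimension at most $v$, and let $Q$ be a probability measure on $\R^n$. Let $X\sim N(0,aI)$ with $0<a\le s^2/(4v)$, and put $\nu_X=Q*N(X,s^2I)$. For every $\eta\in(0,1]$ there is a partition of $\G$ into at most $(41/\eta)^v$ parts, not depending on $X$, such that
\[
\E_X\Big[\max_{A,A'\text{ in the same part}}|\nu_X(A)-\nu_X(A')|\Big]\le22\,\eta^{1/4}.
\]
\end{lemma}

\paragraph{Long Shifts.}
A general shift is a sum of about $4v\lambda$ short ones. Chaining through each of them in turn would lose a fourth root every time, and so would need an accuracy that is doubly exponentially small in $v\lambda$. We instead use a single short shift to make the class smaller.

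Write $\theta=\theta'+X$, where $X$ is short, and let $A^*$ be the set of largest $\D_\theta$-measure. Few sets can equal $A^*$ with large probability, and we keep all of those. Each other set is the maximizer only on a tiny region of shifts. Tiny regions expand, so the identity of such a maximizer is still very uncertain when $\theta'$ is known. On the other hand, given $\theta'$, Lemma~\ref{lem:short} divides the class into few parts whose members are interchangeable. Hence $A^*$ usually lies in a part with many members, and a sparse random subclass will contain one of them.

\begin{lemma}[Compression]\label{lem:compress}
Let $\tau=1/(4v\lambda)$ and $R\ge80v/\tau$. Every nonempty class $\G$ of VC dimension at most $v$ with $|\G|\le e^R$ has a nonempty subclass $\G'$ such that
\[
|\G'|\le e^{(1-\tau/64)R}\qquad\text{and}\qquad W(\G')\ge W(\G)-60\exp\Big(-\frac{\tau R}{64v}\Big).
\]
\end{lemma}

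Larger classes lose less in one application. The losses over repeated applications therefore have a small sum, regardless of the size we start from. Define
\[
\Lambda(v,\lambda,\xi)=260\,v^2\lambda\,\ln\big(2^{15}v\lambda/\xi\big).
\]

\begin{theorem}[Small Sets Stay Small]\label{thm:small}
Let $\xi\in(0,1)$, and let $\G$ be a nonempty class on $\R^n$ of VC dimension at most $v$. If $\mu(A)\le e^{-\Lambda(v,\lambda,\xi)}$ for all $A\in\G$, then
\[
\E_\theta\Big[\sup_{A\in\G}\D_\theta(A)\Big]\le\xi .
\]
\end{theorem}

Appendix~\ref{app:examples} shows that the theorem needs both the randomness of the shift and the individual noise, and that $\Lambda$ must grow at least linearly in $v$.

\subsection{Smoothed Classes Have Small Bracketing Numbers}

The \emph{smoothing} of $h$ is the function $\bar h(\theta)=\D_\theta(h)$, and $\bar\cH=\{\bar h:h\in\cH\}$. When $P$ is a point mass at the origin, $\bar h$ is the Gaussian convolution of the indicator of $h$. We apply Theorem~\ref{thm:small} to the disagreement sets of nearby hypotheses.

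\begin{theorem}[Smoothed Bracketing]\label{thm:bracket}
Let $\cH$ have VC dimension at most $d$, let $\xi\in(0,1)$, and put $\eta=e^{-\Lambda(10d,\lambda,\xi)}$. The function
\[
E(\theta)=\sup\{\D_\theta(h\sd h'):h,h'\in\cH,\ \mu(h\sd h')\le\eta\}
\]
satisfies $\E_\theta E(\theta)\le\xi$. Moreover, there is an $\eta$-cover $\cH'\subseteq\cH$ under $\mu$ such that the brackets $[\bar h'-E,\bar h'+E]$, for $h'\in\cH'$, contain all of $\bar\cH$, and
\[
\mathcal N_{[\,]}\big(\bar\cH,N(0,r^2I),2\xi\big)\le|\cH'|\le(2d\lambda/\xi)^{O(d^3\lambda)} .
\]
\end{theorem}

All of these brackets have the same width function. Thus one set of good shifts serves every hypothesis at once, and our applications depend on this. Taking the signs of Gaussian coordinates transfers Theorem~\ref{thm:small} to the cube.

\begin{corollary}\label{cor:cube}
Let $p\in(0,1/2)$ and $\xi\in(0,1)$, and let $\G$ be a nonempty class on $\{\pm1\}^n$ of VC dimension at most $v$. If $\U(A)\le e^{-\Lambda(v,p^{-2},\xi)}$ for all $A\in\G$, then $\E_{w\sim\U}\max_{A\in\G}N_{p,w}(A)\le\xi$.
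\end{corollary}

\section{Large-Margin Halfspaces}\label{sec:margin}

We now show that every disambiguation gives rise to small sets that do not stay small.

\paragraph{Small Margins.}
Fix a third of the coordinates to be $+1$ in the point and $-1$ in the weight vector. On the remaining coordinates, the hypothesis now has a positive threshold. If $\gamma<1/3$, it must accept a Hamming ball of linear radius around its weight vector, and it must reject all but an $e^{-\Omega(n)}$ fraction of the cube. So the noisy copies of every string are captured by an exponentially small set of the class. By Corollary~\ref{cor:cube}, this requires $d^2\ln(2d)=\Omega(n)$.

\paragraph{Arbitrary Margins.}
When $\gamma$ is close to one, $h_w$ is constrained only near $w$ and near $-w$, and we find the small sets among the disagreements instead. Group the strings $w$ according to the member of a fine cover that approximates $h_w$. If the cover is not too large, some group contains two nearly antipodal strings $w$ and $w'$, with $w$ a good shift. Then $h_w$ and $h_{w'}$ are very close under $\U$, yet they disagree on most noisy copies of $w$.

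\begin{theorem}[Disambiguating Margins]\label{thm:margin}
There is an absolute constant $c>0$ with the following property. Let $\gamma\in(0,1)$, and let $\cH$ be a $\gamma$-disambiguation on $\{\pm1\}^n$ of VC dimension $d$.
\begin{enumerate}
\item[(a)] With $\kappa=1-\gamma$, we have $d^3\ln(2d/\kappa)\ge c\,\kappa^4n$.
\item[(b)] If $\gamma<1/3$, then with $\kappa=1/3-\gamma$ we have $d^2\ln(2d/\kappa)\ge c\,\kappa^4n$.
\end{enumerate}
In particular, $d=\Omega((n/\ln n)^{1/3})$ for every fixed $\gamma<1$, and $d=\Omega(\sqrt{n/\ln n})$ for every fixed $\gamma<1/3$.
\end{theorem}

The same lower bounds hold for the Littlestone dimension of every disambiguation. Up to a constant factor, they also hold for the one-way randomized communication complexity of every total extension of Gap Hamming Distance with constant relative gap, because that complexity is at least a constant times the VC dimension \citep{KNR}.

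\paragraph{Approximate Disambiguation.}
A learner that aims for a fixed error need not fit every labeled point. Call $\cH$ an \emph{$\alpha$-approximate $\gamma$-disambiguation} if, for every $w\in\{\pm1\}^n$ and every distribution on the strings $x$ with $|\langle w,x\rangle|\ge\gamma n$, some $h\in\cH$ disagrees with $\sign\langle w,x\rangle$ with probability at most $\alpha$. The set of possible outputs of any learner that achieves error $\alpha$ has this property. The majority-vote argument of \citet{MY16}, used for partial classes by \citet{AHHM}, now gives a tight bound.

\begin{corollary}\label{cor:approx}
For fixed $\gamma\in(0,1)$ and $\alpha\in(0,1/2)$, the least VC dimension of an $\alpha$-approximate $\gamma$-disambiguation on $\{\pm1\}^n$ is $\Theta(\ln n)$.
\end{corollary}

So no learner for large-margin halfspaces, proper or improper, has outputs that form a class of dimension-free VC dimension. Appendix~\ref{app:margin} proves both results.

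\section{Online Learning and Differential Privacy}\label{sec:learning}

In this section the learner knows $P$, $r$, $s$ and $\sigma\in(0,1]$. Nature draws $\theta$ once and shows it to the adversary only. The cover $\cH'$ of Theorem~\ref{thm:bracket} depends on neither the shift nor the data. The learner can therefore run an algorithm for finite classes on it, as \citet{HRS20} do with a cover under the uniform distribution. For the online bound we combine this with the coupling technique of \citet{HRS21}.

\begin{theorem}[Online Learning]\label{thm:online}
Let $\cH$ be a countable class of VC dimension at most $d$. There is an algorithm whose expected regret, against every adaptive adversary that is $\sigma$-smooth relative to $\D_\theta$, is
\[
O\Big(\sqrt{T\,d^3\lambda\,\ln(2d\lambda T/\sigma)}\Big).
\]
The expectation includes the draw of $\theta$.
\end{theorem}

Countability is assumed only to make the regret measurable.

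\begin{theorem}[Private Learning]\label{thm:private}
Let $\cH$ have VC dimension at most $d$, and let $\alpha,\beta,\epsilon\in(0,1)$. There is an $\epsilon$-differentially private learner that uses
\[
O\Big(d^3\lambda\,\ln\frac{2d\lambda}{\alpha\beta\sigma}\cdot\Big(\frac1{\alpha^2}+\frac1{\alpha\epsilon}\Big)\Big)
\]
examples and has the following guarantee with probability at least $1-\beta$ over $\theta$. For every distribution that is $\sigma$-smooth relative to $\D_\theta$, with probability at least $1-\beta$ the error of its output is within $\alpha$ of the best error in $\cH$.
\end{theorem}

Privacy holds on all inputs, and the model is used only for accuracy. The proofs are in Appendix~\ref{app:learning}.

\section{Conclusions and Open Problems}

After Gaussian smoothing, VC dimension alone gives polynomial bracketing numbers in every ambient dimension. Large-margin halfspaces are incompatible with the underlying stability of small sets, so their learnability does not come from any total class of bounded VC dimension.

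The exponents remain open. The best threshold $\Lambda$ in Theorem~\ref{thm:small} lies between order $v$ and order $v^2\ln(2v)$, for suitable fixed $\lambda$ and $\xi$. A linear threshold would raise Theorem~\ref{thm:margin}(b) to $\Omega(n)$, and show that halfspaces are an optimal completion up to a constant factor. We also do not know whether margins close to one are really cheaper to disambiguate than small margins.

\appendix

\section{Additional Related Work}\label{app:related}

Polynomial bracketing numbers were known for classes with geometric structure. \citet{BKMS} proved them for halfspaces, and \citet{HRS20} extended them to classes that embed as halfspaces and to unions and intersections. Those bounds concern the hypotheses themselves, under any measure. Ours concerns smoothed hypotheses under a Gaussian measure, and it applies to every VC class.

\citet{AHHM} constructed partial classes of VC dimension one that have no disambiguation of bounded VC dimension, and left the case of margins open. \citet{CMW} related that case to a topological parameter, the spherical dimension. The sign-rank bounds of \citet{HHM} and \citet{FHV} do not decide it, since bounded VC dimension is compatible with polynomially large sign rank \citep{AMY} and even with large approximate sign rank \citep{BHKR}. The Littlestone bound of \citet{BHHLT} does not decide it either, as thresholds show. Our proof uses no topology.

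With a known base measure, regret against a $\sigma$-smooth adversary depends logarithmically on $1/\sigma$ \citep{HRS21,BDGR}. With an arbitrary unknown base measure, the dependence becomes polynomial \citep{BDGR,Bla25}. Theorem~\ref{thm:online} keeps the logarithmic dependence when the base measure is known up to a random shift, at the price of a higher power of $d$. \citet{BSR} characterize the fixed families of distributions over which all VC classes can be learned online or privately. In our setting, the set of good shifts depends on the class.

\section{Necessity of the Assumptions}\label{app:examples}

Let $P$ be the point mass at the origin, let $r=4s$, and let $B_\theta$ be the ball of radius $2s\sqrt n$ around $\theta$. By Markov's inequality, $\D_\theta(B_\theta)\ge3/4$. Among balls of a given radius, a centered Gaussian gives the most mass to the centered one. Hence, for an absolute constant $c_0>0$,
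\[
\sup_\theta\mu(B_\theta)\le\Pr[\chi^2_n\le4n/17]\le e^{-c_0n},
\qquad
\sup_x\Pr_\theta[x\in B_\theta]\le\Pr[\chi^2_n\le n/4]\le e^{-c_0n}.
\]
\begin{itemize}
\item \emph{The shift must be random.} For a fixed $\theta_0$, the single set $B_{\theta_0}$ is exponentially small under $\mu$ and large under $\D_{\theta_0}$.
\item \emph{The threshold must grow with $v$.} The class $\{B_\theta:\theta\in\R^n\}$ has VC dimension at most $n+1$ and has $W\ge3/4$. So for $\lambda=17$ and $\xi=1/2$, any valid threshold $\Lambda$ is $\Omega(v)$.
\item \emph{Density bounds depend on $n$.} Suppose that $\D_\theta$ has density at most $1/\sigma$ relative to a fixed probability measure $\nu$ for half of the shifts. Then $3\sigma/8\le\E_\theta\nu(B_\theta)\le e^{-c_0n}$.
\end{itemize}
Finally, the individual noise is needed. With $r>0$ and $s=0$, the class of singletons has VC dimension one, all its sets are $\mu$-null, and $W=1$.

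\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:short}}

Let $\nu=\E_X\nu_X=Q*N(0,(a+s^2)I)$ and $q=4v$. For a set $B$, define $F(y)=\Pr_{z\sim Q}[z+y\in B]$, which lies in $[0,1]$. Let $Y\sim N(0,s^2I)$ be independent of $X$. Then $\nu_X(B)=\E[F(X+Y)\mid X]$ and $\E F(X+Y)^2\le\nu(B)$. Since $(q-1)a/(a+s^2)\le1$, Fact~\ref{fact:nelson} with $p=2$ gives
\begin{equation}\label{eq:moment}
\|\nu_X(B)\|_q\le\nu(B)^{1/2}.
\end{equation}

For $j\ge0$, put $\eta_j=16^{-j}\eta$, and let $C_j\subseteq\G$ be an $\eta_j$-cover under $\nu$ of size at most $(41/\eta_j)^v$. For $j\ge1$, give each $B\in C_j$ a parent $\pi_j(B)\in C_{j-1}$ with $\nu(B\sd\pi_j(B))\le16\eta_j$. Define
\[
Z_j=\max_{B\in C_j}\nu_X(B\sd\pi_j(B)).
\]
Bounding the $q$th power of the maximum by a sum and using \eqref{eq:moment}, we get
\[
\E Z_j\le|C_j|^{1/q}(16\eta_j)^{1/2}\le4\cdot41^{1/4}\eta_j^{1/4}\le11\cdot2^{-j}\eta^{1/4}.
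\]

Because $\G$ is finite, there is a $J$ such that every $A\in\G$ differs from some member of $C_J$ by a $\nu$-null set. That set is also $\nu_X$-null, since both measures have positive Lebesgue densities. Follow parents from this member down to $C_0$, and call the result the root of $A$. The $\nu_X$-measures of $A$ and its root differ by at most $\sum_{j=1}^JZ_j$.

Partition $\G$ by roots. There are at most $|C_0|\le(41/\eta)^v$ parts. Within a part, measures differ by at most $2\sum_jZ_j$, and the expectation of this quantity is at most $22\eta^{1/4}$. \qed

\subsection{Proof of Lemma~\ref{lem:compress}}

Put $b=\tau R/16$, so that $5v\le b\le R$. Write $\theta=\theta'+X$, where $\theta'\sim N(0,(1-\tau)r^2I)$ and $X\sim N(0,\tau r^2I)$ are independent. Since $r^2\le\lambda s^2$, we have $\tau r^2\le s^2/(4v)$.

\paragraph{The maximizer is uncertain given $\theta'$.}
Let $A^*=A^*(\theta)$ maximize $\D_\theta(A)$ over $\G$, with ties broken by a fixed order. Put
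\[
p_A=\Pr[A^*=A],\qquad p_A(\theta')=\Pr[A^*=A\mid\theta'].
\]
Call $A$ \emph{frequent} if $p_A>e^{-R/2}$, and \emph{rare} otherwise. At most $e^{R/2}$ sets are frequent.

Apply Fact~\ref{fact:nelson} to the indicator of $\{\theta:A^*(\theta)=A\}$, conditioning on $\theta'$, with exponents $q=2$ and $p=2-\tau$. This gives
\[
\E\,p_A(\theta')^2\le p_A^{2/(2-\tau)}\le p_A^{1+\tau/2}.
\]
Summing over the rare sets, and using $\sum_Ap_A=1$,
\begin{equation}\label{eq:spread}
\E\sum_{A\text{ rare}}p_A(\theta')^2\le e^{-\tau R/4}=e^{-4b}.
\end{equation}

\paragraph{There are few parts given $\theta'$.}
Let $\eta=41e^{-b/v}$, which is at most one because $b\ge5v$. For each $\theta'$, apply Lemma~\ref{lem:short} with $Q$ equal to the translate of $P$ by $\theta'$, so that $\nu_X=\D_{\theta'+X}$. We obtain a partition $\Pi(\theta')$ of $\G$ into at most $e^b$ parts. There are finitely many partitions of $\G$, so choosing the first one that satisfies the conclusion of the lemma makes $\Pi$ measurable.

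Let $\Delta$ be the largest value of $|\D_\theta(A)-\D_\theta(A')|$ over pairs in a common part of $\Pi(\theta')$. Then
\begin{equation}\label{eq:delta}
\E\Delta\le22\,\eta^{1/4}\le56\,e^{-b/(4v)}.
\end{equation}

\paragraph{A rare maximizer lies in a large part.}
Call a part \emph{large} if it has at least $e^b$ members, and \emph{small} otherwise. The small parts of $\Pi(\theta')$ contain at most $e^{2b}$ sets in total. By the Cauchy--Schwarz inequality,
\[
\Pr[A^*\text{ is rare and lies in a small part}\mid\theta']\le e^b\Big(\sum_{A\text{ rare}}p_A(\theta')^2\Big)^{1/2}.
\]
By Jensen's inequality and \eqref{eq:spread}, the unconditional probability of this event is at most $e^be^{-2b}=e^{-b}$.

\paragraph{Sampling the subclass.}
Let $\G'$ consist of the frequent sets together with $k=\lceil e^{R-b/2}\rceil$ uniform draws from $\G$. The draws are independent of each other and of $(\theta',X)$. Since $5\le b\le R$,
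\[
|\G'|\le e^{R/2}+e^{R-b/2}+1\le3e^{R-b/2}\le e^{R-b/4}=e^{(1-\tau/64)R}.
\]
Fix $(\theta',X)$. If the part containing $A^*$ is large, the draws all miss it with probability at most
\[
(1-e^{b-R})^k\le\exp(-e^{b/2})\le e^{-b}.
\]
Thus, except with probability $2e^{-b}$ over $\theta'$, $X$ and the draws, $\G'$ contains a member of the part of $A^*$. In that case $\max_{A\in\G'}\D_\theta(A)\ge\D_\theta(A^*)-\Delta$. In the other case the loss is at most one. By \eqref{eq:delta},
\[
\E_{\G'}W(\G')\ge W(\G)-56e^{-b/(4v)}-2e^{-b}\ge W(\G)-60e^{-b/(4v)}.
\]
Some outcome of the draws attains this bound, and $b/(4v)=\tau R/(64v)$. \qed

\subsection{Proof of Theorem~\ref{thm:small}}

First let $\G$ be finite. Set
\[
\tau=\frac1{4v\lambda},\qquad y=\ln\frac{7680}{\tau\xi},\qquad K=\frac{64vy}{\tau},\qquad R_j=K\Big(1-\frac{\tau}{64}\Big)^{-j}.
\]
We have $y\ge2$, and hence $R_j\ge K(1+j\tau/64)\ge80v/\tau$. Choose $J$ with $|\G|\le e^{R_J}$. Subclasses inherit the bound on the VC dimension, so we can apply Lemma~\ref{lem:compress} with $R=R_J,R_{J-1},\dots,R_1$ in turn. We end with a subclass $\G_0$ of size at most $e^K$, and
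\[
W(\G)-W(\G_0)\le60\sum_{j\ge1}e^{-y(1+j\tau/64)}\le60\,e^{-y}\cdot\frac{64}{y\tau}\le\frac\xi2 .
\]
Now $K=256v^2\lambda\ln(30720\,v\lambda/\xi)$, so $\Lambda(v,\lambda,\xi)\ge K+\ln(2/\xi)$. Therefore
\[
W(\G_0)\le\sum_{A\in\G_0}\mu(A)\le e^{K-\Lambda(v,\lambda,\xi)}\le\frac\xi2 ,
\]
and $W(\G)\le\xi$.

The countable case follows by monotone convergence. For an arbitrary class, each function $\theta\mapsto\D_\theta(A)$ is $(1/s)$-Lipschitz, by the total variation bound between shifted Gaussians. The supremum over any nonempty subclass is therefore continuous. Choose a countable subclass that has the same supremum as $\G$ at every rational $\theta$. The two suprema then agree everywhere. \qed

\subsection{Proof of Theorem~\ref{thm:bracket}}

The sets $h\sd h'$ of $\mu$-measure at most $\eta$ form a class of VC dimension at most $10d$. Theorem~\ref{thm:small} gives $\E E(\theta)\le\xi$. By Fact~\ref{fact:haussler}, there is an $\eta$-cover $\cH'$ under $\mu$ with
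\[
\ln|\cH'|\le d\big(\ln41+\Lambda(10d,\lambda,\xi)\big)=O\big(d^3\lambda\ln(2d\lambda/\xi)\big).
\]
If $h'\in\cH'$ approximates $h$, then $|\bar h(\theta)-\bar h'(\theta)|\le\D_\theta(h\sd h')\le E(\theta)$ for every $\theta$. Each bracket has expected width at most $2\xi$. \qed

\subsection{Proof of Corollary~\ref{cor:cube}}

Let $P$ be the point mass at the origin, $r=\cos\pi p$ and $s=\sin\pi p$. Then $\lambda=1/\sin^2(\pi p)\le p^{-2}$. Draw $\theta$ and then $x\sim\D_\theta$. The pairs $(\theta_i,x_i)$ are independent centered Gaussian pairs with correlation $\cos\pi p$. So $\sign(\theta)$ is uniform on the cube, and conditionally on $\sign(\theta)=w$, the string $\sign(x)$ has law $N_{p,w}$.

For $A\in\G$, let $\tilde A=\{x:\sign(x)\in A\}$, with the convention $\sign(0)=1$. These sets form a class of VC dimension at most $v$. They satisfy $\mu(\tilde A)=\U(A)$ and $N_{p,w}(A)=\E[\D_\theta(\tilde A)\mid\sign(\theta)=w]$. Since $\Lambda$ is increasing in $\lambda$, Jensen's inequality and Theorem~\ref{thm:small} give
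\[
\E_w\max_{A\in\G}N_{p,w}(A)\le\E_\theta\max_{A\in\G}\D_\theta(\tilde A)\le\xi .
\]
This is the claim. \qed

\section{Proofs from Section~\ref{sec:margin}}\label{app:margin}

\subsection{Proof of Theorem~\ref{thm:margin}}

We have $d\ge1$, because $h_w$ and $h_{-w}$ differ at $w$. In both parts, put $p=\kappa/32$. On a cube of dimension at most $n$, Markov's inequality gives
\begin{equation}\label{eq:near}
\Pr_{x\sim N_{p,w}}[\dist(w,x)\le\kappa n/4]\ge7/8 .
\end{equation}

\paragraph{Part (a).}
Since $\langle w,x\rangle=n-2\dist(w,x)$, the hypothesis $h_w$ equals $+1$ within distance $\kappa n/2$ of $w$, and $-1$ within distance $\kappa n/2$ of $-w$. Put $\eta=e^{-\Lambda(10d,p^{-2},1/4)}$ and
\[
E(w)=\max\{N_{p,w}(h\sd h'):h,h'\in\cH,\ \U(h\sd h')\le\eta\}.
\]
By Corollary~\ref{cor:cube}, $\E_wE(w)\le1/4$. So at least half of the strings $w$ satisfy $E(w)\le1/2$, and we call these \emph{good}.

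Take an $(\eta/2)$-cover of $\cH$ under $\U$ of size $M\le(82/\eta)^d$. Assign each good $w$ to a member of the cover that approximates $h_w$. This yields a set $S$ of good strings with $\U(S)\ge1/(2M)$ such that $\U(h_w\sd h_{w'})\le\eta$ for all $w,w'\in S$.

We claim that $\dist(w,-w')>\kappa n/4$ for all $w,w'\in S$. Suppose not. Then every $x$ within distance $\kappa n/4$ of $w$ is within distance $\kappa n/2$ of $-w'$, so $h_w(x)=+1$ and $h_{w'}(x)=-1$. By \eqref{eq:near}, $E(w)\ge7/8$, although $w$ is good. This proves the claim.

Let $t=\kappa n/4$, let $f(x)=\dist(x,S)$, and let $\bar f=\E_\U f$. The function $f$ vanishes on $S$ and exceeds $t$ on $-S$. It changes by at most one when a coordinate changes. By the bounded differences inequality \citep{McD}, a deviation of at least $u\ge0$ from $\bar f$ in a given direction has probability at most $e^{-2u^2/n}$. One of $\bar f$ and $t-\bar f$ is at least $t/2$, and $\U(S)=\U(-S)$. Hence $\U(S)\le e^{-t^2/(2n)}$, and
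\[
\frac{\kappa^2n}{32}\le\ln(2M)\le\ln2+d\big(\ln82+\Lambda(10d,p^{-2},1/4)\big)=O\big(d^3\kappa^{-2}\ln(2d/\kappa)\big).
\]

\paragraph{Part (b).}
We may assume $n\ge4/\kappa$, since otherwise the claim holds for a small enough $c$. Let $\ell=\lceil n/3\rceil$ and $m=n-\ell$. For $w\in\{\pm1\}^m$, define
\[
A_w=\{y\in\{\pm1\}^m:h_{(w,-\mathbf1)}(y,\mathbf1)=+1\},
\]
where $\mathbf1$ is the all-ones string of length $\ell$. These sets form a class of VC dimension at most $d$. The inner product of $(w,-\mathbf1)$ and $(y,\mathbf1)$ is $\langle w,y\rangle-\ell$.

If $\langle w,y\rangle\le\kappa n$, this inner product is at most $\kappa n-n/3=-\gamma n$, so $y\notin A_w$. Hoeffding's inequality gives $\U(A_w)\le e^{-\kappa^2n/2}$.

If $\dist(w,y)\le\kappa n/4$, the inner product is at least
\[
n-2\ell-\frac{\kappa n}2\ge\frac n3-2-\frac{\kappa n}2\ge\gamma n,
\]
so $y\in A_w$. By \eqref{eq:near}, $N_{p,w}(A_w)\ge7/8$ for every $w$.

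The conclusion of Corollary~\ref{cor:cube} with $\xi=1/4$ thus fails for this class, and so its hypothesis fails too. That is,
\[
\frac{\kappa^2n}2<\Lambda(d,p^{-2},1/4)=O\big(d^2\kappa^{-2}\ln(2d/\kappa)\big).
\]

The asymptotic bounds follow from (a) and (b), because for fixed $\gamma$ either $d\ge n$ or $\ln(2d/\kappa)=O(\ln n)$. \qed

\subsection{Proof of Corollary~\ref{cor:approx}}

For the upper bound, let $k$ be the least odd integer that is at least $2\ln(1/\alpha)/\gamma^2$. Fix $w$, and draw coordinates $i_1,\dots,i_k$ independently and uniformly. If $|\langle w,x\rangle|\ge\gamma n$, then by Hoeffding's inequality the majority of the bits $w_{i_j}x_{i_j}$ differs from $\sign\langle w,x\rangle$ with probability at most $e^{-k\gamma^2/2}\le\alpha$. So for every distribution on such points, some choice of coordinates has error at most $\alpha$. There are at most $(2n)^k$ majorities of $k$ signed coordinates, and their class has VC dimension $O(\ln n)$.

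For the lower bound, let $\cH$ be an $\alpha$-approximate $\gamma$-disambiguation of VC dimension $d$, and fix $w$. By the minimax theorem, there is a distribution over $\cH$ that errs with probability at most $\alpha$ at each $x$ with $|\langle w,x\rangle|\ge\gamma n$. The dual sets $\{h\in\cH:h(x)=+1\}$ form a class of VC dimension less than $2^{d+1}$ \citep{Ass83}. By uniform convergence for this class, some sample of $k'=O(2^d/(1/2-\alpha)^2)$ hypotheses estimates all the error probabilities to within $(1/2-\alpha)/2$. Its majority vote is then correct at every such $x$.

So the majorities of $k'$ members of $\cH$ form a $\gamma$-disambiguation. On $t\ge d$ points they have at most $(et/d)^{dk'}$ traces, so their VC dimension is $O(dk'\ln(2k'))=2^{O(d)}$. Theorem~\ref{thm:margin}(a) gives $d=\Omega(\ln n)$. \qed

\section{Proofs from Section~\ref{sec:learning}}\label{app:learning}

\subsection{Proof of Theorem~\ref{thm:online}}

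Let $N=\lceil T^2/\sigma\rceil$ and $\xi=1/(2NT)$. Take $\eta$, $E$ and $\cH'$ from Theorem~\ref{thm:bracket}, and let $\G$ be the class of sets $h\sd h'$ of $\mu$-measure at most $\eta$. Run Hedge \citep{FS97} on $\cH'$. As in \citet{HRS20}, comparing each hypothesis with its approximation bounds the expected regret by
\[
O\big(\sqrt{T\ln|\cH'|}\big)+\E\sup_{A\in\G}\sum_{t=1}^T\mathbf1[x_t\in A].
\]
The first term has the claimed order, and it remains to bound the second.

By Markov's inequality, $E(\theta)\le1/(2N)$ except with probability $1/T$. Fix such a $\theta$. Generate the instances by rejection sampling from independent points $Z_1,Z_2,\ldots$ of law $\D_\theta$. If the adversary's marginal in round $t$ has density $f_t\le1/\sigma$, read fresh points and accept $Z_i$ with probability $\sigma f_t(Z_i)$. The first accepted point is $x_t$, and its label is drawn from the adversary's conditional law. The expected number of points read in all rounds is $T/\sigma$, so at most $N$ are read except with probability $1/T$. In that case the supremum is at most
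\[
V=\sup_{A\in\G}|\{i\le N:Z_i\in A\}|.
\]

Draw an independent copy $Z'_1,\dots,Z'_N$. Each fixed $A\in\G$ misses all of these points with probability at least $1/2$, since $\D_\theta(A)\le1/(2N)$. Hence $\Pr[V\ge k]$ is at most twice the probability that some $A$ contains at least $k$ of the $Z_i$ and none of the $Z'_i$.

Swap each pair $(Z_i,Z'_i)$ independently with probability $1/2$, which preserves the joint law. The class has at most $(2N+1)^{10d}$ traces on the $2N$ points, and each trace has the stated property with probability at most $2^{-k}$ over the swaps. Therefore $\Pr[V\ge k]\le2(2N+1)^{10d}2^{-k}$, and $\E V=O(d\ln(2T/\sigma))$.

Each of the two exceptional events adds at most one to the expectation. The second term is also at most $T$, so it is $O\big(\sqrt{Td\ln(2T/\sigma)}\big)$. \qed

\subsection{Proof of Theorem~\ref{thm:private}}

Take $E$ and $\cH'$ from Theorem~\ref{thm:bracket} with $\xi=\alpha\beta\sigma/2$. With probability at least $1-\beta$, we have $E(\theta)\le\alpha\sigma/2$. For such a shift, $\cH'$ is an $(\alpha/2)$-cover of $\cH$ under every marginal that is $\sigma$-smooth relative to $\D_\theta$. So the best error in $\cH'$ is within $\alpha/2$ of the best error in $\cH$.

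By \citet{KLNRS}, every finite class $\cH'$ has an $\epsilon$-differentially private agnostic learner with excess error $\alpha/2$ and failure probability $\beta$ that uses
\[
O\Big(\big(\ln|\cH'|+\ln(2/\beta)\big)\Big(\frac1{\alpha^2}+\frac1{\alpha\epsilon}\Big)\Big)
\]
examples. The class $\cH'$ does not depend on the data, so running this learner on it is private. Substituting the bound on $\ln|\cH'|$ completes the proof. \qed

\end{document}
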